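\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[prop]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\by}{\mathbf y}
\newcommand{\bY}{\mathbf Y}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Controllability of backward stochastic systems of stabilized Kuramoto--Sivashinsky type with rough noise couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a backward stochastic system in which a fourth-order and a second-order parabolic equation with constant coefficients are coupled by first-order terms. The domain is an interval or, in any dimension, a bounded domain with analytic boundary. We prove null controllability with one control, placed in either equation and supported in any deterministic space-time set of positive measure. The martingale integrands may enter the drift through any adapted Lipschitz map that vanishes at zero and satisfies the stochastic parabolicity condition. For time-independent control regions the cost is at most $e^{C/T}$, and a one-dimensional example shows that this rate is optimal. In dimension at most three we also treat the Kuramoto--Sivashinsky nonlinearity, without truncation, for terminal data that are small in $L^\infty(\Omega;L^2)$. The control is given by an explicit formula, and no Carleman estimate is used.
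\end{abstract}

\tableofcontents

\section{Introduction}

Malomed, Feng and Kawahara \cite{MFK} stabilized the Kuramoto--Sivashinsky--KdV equation by coupling it with a heat equation:
\begin{equation}\label{det}
\begin{cases}
u_t+\gamma u_{xxxx}+u_{xxx}+bu_{xx}+uu_x=v_x,\\
v_t-\Gamma v_{xx}-cv_x=u_x.
\end{cases}
\end{equation}
On an interval, one distributed control gives local null controllability of \eqref{det}. It may act on the first equation \cite{CMP} or on the second \cite{CC}. The linear periodic problem is studied in \cite{KM}.

The stochastic problem was introduced by Hern\'andez-Santamar\'ia and Peralta \cite{HP}. Their Theorem 1.2 gives the null controllability, on $(0,1)$, of
\begin{equation}\label{old}
\begin{cases}
\mathrm dy-(\gamma y_{xxxx}-y_{xxx}+y_{xx})\dd t=(z_x-d_1Y-d_2Z+\chi_{\D_0}h)\dd t+Y\dd W,\\
\mathrm dz+\Gamma z_{xx}\dd t=(z_x+y_x-d_3Z)\dd t+Z\dd W,
\end{cases}
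\end{equation}
where $\D_0$ is open, $d_1,d_2\in L^\infty_\F(0,T;W^{2,\infty})$, and $d_3$ is bounded and independent of $x$. These assumptions come from the method, which differentiates one adjoint equation in $x$ and applies stochastic Carleman estimates. Section 4 of \cite{HP} lists the control of the heat component, higher dimensions and the nonlinear backward system as further problems.

Later work covers neighbouring models. Bounded noise coefficients are allowed in \cite{EOR} for a single fourth-order equation in one dimension. Backward systems with one control are treated in \cite{Wan} for two fourth-order equations and in \cite{BEM} for second-order cascades. Fadili \cite{Fad} obtains a rank condition and the cost $e^{C/T}$ for heat systems with constant zero-order couplings and a common diffusion. For scalar backward heat equations, Lipschitz nonlinearities are considered in \cite{ZXL} and local results for bounded data in \cite{HLP2}. L\"u and Wang \cite{LW} transfer deterministic controllability to forward stochastic equations by using a second control in the diffusion. We know of no later improvement of the theorem of \cite{HP} for \eqref{old} itself.

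Here we remove the regularity and structure assumptions on the $d_i$, and we address the three problems just mentioned.

\subsection{Statement of the main results}

Let $\D\subset\R^n$ be a bounded connected open set with real-analytic boundary. For $n=1$ this means any bounded interval. Put $Q=\D\times(0,T)$, $\Sigma=\partial\D\times(0,T)$ and $\partial_1=\partial/\partial x_1$. Fix $\gamma,\Gamma>0$ and $a,b,c\in\R$.

Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\F,\mathbb P)$, with augmented natural filtration $(\F_t)$. We write $\E_t=\E[\,\cdot\mid\F_t]$. A subscript $\F$ indicates a space of progressively measurable processes. Set
\[
H=L^2(\D)^2,\qquad V=H^2_0(\D)\times H^1_0(\D),\qquad \|(u,v)\|_V^2=\gamma\|\Delta u\|_{L^2}^2+\Gamma\|\nabla v\|_{L^2}^2 .
\]
The norm and scalar product of $H$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The pairing of $V'$ with $V$ is $\langle\cdot,\cdot\rangle$.

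\subsubsection{Controllability of the backward system}

For $j\in\{1,2\}$ and a deterministic measurable set $G\subset Q$, consider
\begin{equation}\label{sys}
\begin{cases}
\mathrm dy-(\gamma\Delta^2y-a\partial_1\Delta y+b\Delta y)\dd t=\big(\partial_1z+N_1(t,Y,Z)+\delta_{1j}\chi_Gh\big)\dd t+Y\dd W&\text{in }Q,\\
\mathrm dz+\Gamma\Delta z\dd t=\big(c\partial_1z+\partial_1y+N_2(t,Y,Z)+\delta_{2j}\chi_Gh\big)\dd t+Z\dd W&\text{in }Q,\\
y=\partial_{\mathbf n}y=z=0&\text{on }\Sigma,\\
(y,z)(T)=\by_T&\text{in }\D .
\end{cases}
\end{equation}
Thus $h$ acts only on the $j$-th equation. We write $\by=(y,z)$ and $\bY=(Y,Z)$. Our assumption on $N=(N_1,N_2)$ is the following.

\medskip
\noindent\textbf{(H)} The map $N:[0,T]\times\Omega\times H\to V'$ is progressively measurable for each fixed last argument, and $N(t,0)=0$. There are constants $0\le\sigma<\sqrt2$ and $L\ge0$ such that
\[
|\langle N(t,P)-N(t,P'),X\rangle|\le\|P-P'\|\,\big(\sigma\|X\|_V+L\|X\|\big),\qquad P,P'\in H,\ X\in V .
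\]

The bound $\sigma^2<2$ is the usual stochastic parabolicity condition for well-posedness. Any $2\times2$ matrix with entries in $L^\infty_\F(0,T;L^\infty(\D))$, acting on $(Y,Z)$, satisfies (H) with $\sigma=0$. So does any adapted, uniformly Lipschitz map $H\to H$ vanishing at zero, local or not. One may add the unbounded term
\[
\big(\Delta(g_1Y),\ \operatorname{div}(g_2Z)\big),\qquad \|g_1\|_\infty^2<2\gamma,\quad \|g_2\|^2_\infty<2\Gamma,
\]
where the scalar $g_1$ and the vector field $g_2$ are only bounded and progressively measurable.

\begin{defi}\label{defsol}
A solution is a pair $(\by,\bY)$, with $\by\in L^2_\F(0,T;V)\cap L^2_\F(\Omega;C([0,T];H))$ and $\bY\in L^2_\F(0,T;H)$, that satisfies the integrated equation in $V'$. A process $h\in L^2_\F(0,T;L^2(\D))$ is a null control for $\by_T$ if the solution satisfies $\by(0)=0$ almost surely.
\end{defi}

Under (H), system \eqref{sys} has a unique solution (Proposition \ref{wp}). Our main result is the following.

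\begin{theo}\label{main}
Assume \textup{(H)}. Let $T>0$, $j\in\{1,2\}$ and $|G|>0$. There is $C_T>0$ such that every $\by_T\in L^2(\Omega,\F_T;H)$ has a null control $h$ for \eqref{sys} with
\begin{equation}\label{cost}
\|h\|_{L^m(\Omega;L^\infty(0,T;L^2(\D)))}\le C_T\|\by_T\|_{L^m(\Omega;H)}\qquad\text{for all }m\in[2,\infty].
\end{equation}
If $G=G_0\times(0,T)$ and $T\le1$, one can take $C_T=e^{C/T}$, where $C$ depends only on $\D,\gamma,\Gamma,a,b,c,\sigma,L$ and $|G_0|$.
\end{theo}

The theorem of \cite{HP} is the case $n=j=1$, $a=b=c=1$, $G=\D_0\times(0,T)$ and $N=-(d_1Y+d_2Z,d_3Z)$, with the restrictions on the $d_i$ recalled above. As far as we know, the cases of $n\ge2$ and of measurable $G$ are new even for the deterministic system.

The rate $e^{C/T}$ cannot be improved, whichever equation carries the control.

\begin{theo}\label{sharp}
Let $n=1$, $N=0$, $j\in\{1,2\}$ and $G=G_0\times(0,T)$, where $G_0$ is not dense in $\D$. There are $A,T_0>0$ with the following property. For each $T<T_0$ there is a deterministic $\by_T$ with $\|\by_T\|=1$ all of whose null controls satisfy $\|h\|_{L^2(\Omega\times Q)}\ge e^{A/T}$.
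\end{theo}

\subsubsection{Controllability of the nonlinear system}

Fix $\kappa\in\R$. By the \emph{nonlinear system} we mean \eqref{sys} with $\kappa\,y\,\partial_1y\dd t$ added to the right-hand side of the first equation.

\begin{theo}\label{nonlin}
Under the assumptions of Theorem \ref{main}, let $n\le3$. There are $\delta,C_T>0$ with the following property. If $\by_T$ is $\F_T$-measurable and $\|\by_T\|_{L^\infty(\Omega;H)}\le\delta$, there is an adapted control $h$, satisfying \eqref{cost} with $m=\infty$, for which the nonlinear system has exactly one solution. This solution satisfies $\by(0)=0$ almost surely.

If $G=G_0\times(0,T)$ and $T\le1$, one can take $C_T=\delta^{-1}=e^{C/T}$, with $C$ now depending also on $\kappa$.
\end{theo}

For this problem, \cite{HP} suggested the statistical notion of controllability of \cite{HLP1}, in which the nonlinearity is truncated on an event of small probability. Theorem \ref{nonlin} needs no truncation. In exchange, as in \cite{HLP2}, the data must be essentially bounded.

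The idea of the proofs is as follows. We first add to the equation a damping term $K(t)\by$, where $K(t)$ is a large multiple of the deterministic controllability Gramian of a short interval starting at $t$. This term is not an admissible control, but it drives the solution to zero for every $N$ satisfying (H). We then reproduce the effect of the damping at time $t$ by a true control acting on that short interval. The control depends only on the past, so it is adapted. Moreover, the replacement leaves the martingale integrand unchanged, and hence also the term $N(t,\bY)$.

The replacement is a backward stochastic analogue of Artstein's reduction for delayed inputs \cite{Art}. Feedback gains that blow up were used for parabolic null controllability in \cite{CN}.

\subsection{Outline of the paper}

Section \ref{sec2} contains a deterministic observability inequality, the construction of the control, and the proofs of Theorems \ref{main} and \ref{sharp}. Theorem \ref{nonlin} is proved in Section \ref{sec3}. Section \ref{sec4} collects consequences and limitations. Well-posedness is treated in the appendix.

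\section{Null controllability for the backward system}\label{sec2}

Define $\cL:V\to V'$ by
\[
\cL(u,v)=\big(\gamma\Delta^2u+a\partial_1\Delta u+b\Delta u-\partial_1v,\ -\Gamma\Delta v-c\partial_1v-\partial_1u\big).
\]
We may assume that $G$ is a Borel set. Let $B(t)h=\chi_G(\cdot,t)h\,\mathbf e_j$, where $\mathbf e_1,\mathbf e_2$ is the canonical basis of $\R^2$. Then $B(t)^*X=\chi_G(\cdot,t)X_j$, and \eqref{sys} is the case $f=0$ of
\begin{equation}\label{abs}
\mathrm d\by=\big(\cL^*\by+N(t,\bY)+f+B(t)h\big)\dd t+\bY\dd W,\qquad \by(T)=\by_T .
\end{equation}

\subsection{Preliminaries}

For $X=(u,v)\in V$, integration by parts gives $\langle\cL X,X\rangle=\|X\|_V^2-b\|\nabla u\|_{L^2}^2$. Since $\|\nabla u\|^2_{L^2}\le\|u\|_{L^2}\|\Delta u\|_{L^2}$, for every $\epsilon>0$ we have
\begin{equation}\label{garding}
\langle\cL X,X\rangle\ge(1-\epsilon)\|X\|_V^2-C_\epsilon\|X\|^2 .
\end{equation}
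Hence $-\cL$ generates an analytic semigroup $S(t)$ on $H$. For $0<t\le1$ and $k\ge0$,
\begin{equation}\label{sg}
\|\cL^kS(t)\|_{H\to H}\le C^{k+1}k!\,t^{-k},\qquad \|S(t)^*\|_{H\to V}\le Ct^{-1/2}.
\end{equation}
Elliptic regularity, applied to each component in turn, gives $D(\cL)=(H^4\cap H^2_0)\times(H^2\cap H^1_0)$ and continuous embeddings $D(\cL^k)\subset H^{2k}(\D)^2$.

Fix $\vartheta\in(\sigma^2/2,1)$. By (H) and Young's inequality,
\[
2|\langle N(t,P)-N(t,P'),X\rangle|\le\vartheta\|P-P'\|^2+\vartheta^{-1}(\sigma\|X\|_V+L\|X\|)^2 .
\]
As $\sigma^2/\vartheta<2$, \eqref{garding} provides $\nu\in(0,1-\vartheta]$ and $C_0\ge0$ such that
\begin{equation}\label{coer}
2\langle\cL^*X+N(t,P)-N(t,P'),X\rangle\ge3\nu\|X\|_V^2-C_0\|X\|^2-\vartheta\|P-P'\|^2 .
\end{equation}

We need two known facts on analytic functions. The first is a special case of the Morrey--Nirenberg theorem on strongly elliptic systems \cite{MN}; see also \cite[Chapter 6]{Mor}.

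\begin{lem}\label{MNlem}
Let $O\subset\R^d$ be open, and let $\Sigma_0$ be a relatively open analytic portion of its boundary. Let $U=(U_1,U_2)\in C^\infty(O\cup\Sigma_0)$ solve $\sum_l\mathcal P_{il}U_l=0$ for $i=1,2$. Assume that $\mathcal P_{il}$ has constant real coefficients and order at most $m_i+m_l$. Assume also that the terms of exactly these orders form a diagonal matrix whose diagonal entries have positive symbols away from the origin. If $\partial_{\mathbf n}^kU_i=0$ on $\Sigma_0$ for $0\le k<m_i$, then $U$ is real analytic on $O\cup\Sigma_0$.
\end{lem}

The second is propagation of smallness from measurable sets.

\begin{lem}\label{small}
Let $O\subset\R^d$ be a bounded connected Lipschitz domain, and let $\varrho,\eta>0$. There are $C>0$ and $\theta\in(0,1)$ such that
\[
\|\phi\|_{L^\infty(O)}\le C\|\phi\|_{L^1(E)}^\theta M^{1-\theta}
\]
whenever $E\subset O$ has measure at least $\eta$ and $|\partial^\alpha\phi|\le M\alpha!\varrho^{-|\alpha|}$ in $O$ for all $\alpha$.
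\end{lem}

\begin{proof}
Suppose first that the derivative bounds hold in a ball $B_{2R}$ and that $E\subset B_R$. Then the stated bound for $\|\phi\|_{L^\infty(B_R)}$, with constants depending only on $d,R,\varrho,\eta$, is Vessella's theorem \cite{Ves}; see also \cite{AE,AEWZ}.

Now take $R$ small in terms of $O$ and $\varrho$. The Taylor series of $\phi$ at any $x\in O$ converges in $B(x,2R)$ and obeys bounds of the same type there. It equals $\phi$ on $O\cap B(x,R)$, because every point of this set is joined to $x$ by a path in $O$ of length at most $CR$. Cover $\overline O$ by finitely many such balls $B_i=B(x_i,R)$. One of them contains a fixed fraction of $E$, and we apply the result for balls to it. We then pass from ball to ball, using the nonempty open sets $O\cap B_i\cap B_k$ in place of $E$. By connectedness every ball is reached. Since $\|\phi\|_{L^1(E)}\le|O|M$, the smallest of the resulting exponents works for all the balls.
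\end{proof}

\subsection{The observability inequality}

The only observability estimate we need is deterministic.

\begin{prop}\label{key}
For each $\eta\in(0,|\D|]$ there is $C_1\ge1$ with the following property. If $0<\tau\le1$ and $E\subset\D\times(0,\tau)$ has measure at least $\eta\tau$, then for $j=1,2$ and all $X\in V$,
\begin{equation}\label{keyineq}
\tau^{-2}\|X\|^2\le\|X\|_V^2+e^{C_1/\tau}\iint_E|(S(t)X)_j|^2\dd x\dd t .
\end{equation}
\end{prop}

The proof has four steps. The first two adapt the analyticity method of \cite{AEWZ,EMZ} to a system of mixed order, using an auxiliary variable in the manner of \cite{LR}. The third is the logarithmic convexity argument of \cite{AN,BT}. The fourth combines them, as is done for the heat equation in \cite{PW}.

\begin{proof}
\emph{Step 1. Analyticity up to the boundary.} We claim that there are $C,\varrho>0$ such that
\begin{equation}\label{anal}
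\|\partial_x^\alpha\partial_t^kS(t)X\|_{L^\infty(\D)}\le e^{C/t}\,\alpha!\,k!\,\varrho^{-|\alpha|}(\varrho t)^{-k}\|X\|,\qquad0<t\le1 .
\end{equation}
Let $\mathcal E$ be the space of $X\in\bigcap_kD(\cL^k)$ for which $\|X\|_{\mathcal E}=\sup_{k\ge0}\|\cL^kX\|/(2k)!$ is finite. It is a Banach space because $\cL$ is closed. For $X\in\mathcal E$ and complex $s=s_1+is_2$ with $|s|<1$, set
\[
U(\cdot,s)=\sum_{k\ge0}\frac{s^{2k}}{(2k)!}\cL^kX .
\]
The series converges locally uniformly in every $D(\cL^m)$. So $U$ is smooth on $\overline\D\times\{|s|<1\}$, and $U_1=\partial_{\mathbf n}U_1=U_2=0$ for $x\in\partial\D$. Moreover $\partial_{s_1}^2U=\cL U$ and $\Delta_sU=0$, where $\Delta_s=\partial_{s_1}^2+\partial_{s_2}^2$. Therefore
\begin{align*}
\gamma(\Delta+\Delta_s)^2U_1+a\partial_1\Delta U_1+b\Delta U_1-\partial_{s_1}^2U_1-\partial_1U_2&=0,\\
-(\Gamma\Delta+\partial_{s_1}^2+\Delta_s)U_2-c\partial_1U_2-\partial_1U_1&=0 .
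\end{align*}
Lemma \ref{MNlem} applies to $\re U$ in the variables $(x,s_1,s_2)$, with $m_1=2$ and $m_2=1$. It shows that $X=U(\cdot,0)$ is analytic on $\overline\D$. Hence $\mathcal E$ is the union, over $m\in\mathbb N$, of the closed, convex, symmetric sets
\[
\{X\in\mathcal E:\ \|\partial^\alpha X\|_{L^\infty}\le m^{|\alpha|+1}\alpha!\ \text{ for all }\alpha\}.
\]
By Baire's theorem one of them contains a ball centred at zero. Thus
\begin{equation}\label{baire}
\|\partial^\alpha X\|_{L^\infty}\le C^{|\alpha|+1}\alpha!\,\|X\|_{\mathcal E},\qquad X\in\mathcal E .
\end{equation}
Now let $X\in H$. From \eqref{sg}, $(k+m)!\le2^{k+m}k!\,m!$ and $(2m)!\ge(m!)^2$, we get
\[
\|\cL^kS(t)X\|_{\mathcal E}\le C\Big(\frac{2C}t\Big)^kk!\,\sup_m\frac{(2C/t)^m}{m!}\,\|X\|\le C\Big(\frac{2C}t\Big)^kk!\,e^{2C/t}\|X\| .
\]
Since $\partial_t^kS(t)=(-\cL)^kS(t)$, this and \eqref{baire} prove \eqref{anal}.

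\smallskip
\emph{Step 2. Interpolation with one observed component.} Put $\mathcal J=\|(S(\cdot)X)_j\|_{L^2(E)}$. We claim that
\begin{equation}\label{interp}
\|S(\tau)X\|\le e^{C/\tau}\mathcal J^\theta\|X\|^{1-\theta},
\end{equation}
where $C$ and $\theta\in(0,1)$ depend on $\eta$ but not on $E$, $\tau$ or $X$.

Let $t_1=\eta/(2|\D|)$, $O=\D\times(t_1,1)$ and $(u,v)(\cdot,t)=S(\tau t)X$. Let $\phi$ be the $j$-th component of $(u,v)$. The set $E'=\{(x,t)\in O:(x,\tau t)\in E\}$ has measure at least $\eta/2$, and $\|\phi\|_{L^1(E')}\le C\tau^{-1/2}\mathcal J$. By \eqref{anal}, Lemma \ref{small} applies to $\phi$ with $M=e^{C/\tau}\|X\|$ and a radius independent of $\tau$. Also $\|\phi\|_{H^8(O)}\le CM$. After renaming $\theta$, we obtain
\[
\|\phi\|_{H^4(O)}\le C\|\phi\|_{L^2(O)}^{1/2}\|\phi\|_{H^8(O)}^{1/2}\le e^{C/\tau}\mathcal J^\theta\|X\|^{1-\theta}.
\]
The two equations satisfied by $(u,v)$ read
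\[
\partial_1v=\tau^{-1}u_t+\gamma\Delta^2u+a\partial_1\Delta u+b\Delta u,\qquad
\partial_1u=\tau^{-1}v_t-\Gamma\Delta v-c\partial_1v .
\]
Use the first if $j=1$ and the second if $j=2$, together with the inequality $\|w\|_{L^2}\le C\|\partial_1w\|_{L^2}$ on $H^1_0(\D)$. This gives $\|(u,v)\|_{L^2(O)}\le C\tau^{-1}\|\phi\|_{H^4(O)}$. Finally $t_1\le1/2$, and $\|S(\tau)X\|\le C\|S(\tau t)X\|$ for $t\le1$. So \eqref{interp} follows.

\smallskip
\emph{Step 3. A lower bound for the semigroup.} We claim that
\begin{equation}\label{lower}
\|X\|\le C\exp\big(C\tau\|X\|_V^2/\|X\|^2\big)\|S(\tau)X\|,\qquad X\in V\setminus\{0\}.
\end{equation}
By density we may take $X\in C_c^\infty(\D)^2$. The map $J(u,v)=(e^{ax_1/(4\gamma)}u,v)$ is an isomorphism of each of $H$, $V$ and $D(\cL)$. Conjugation by $J$ removes the third-order term, because
\[
e^{-kx_1}(\gamma\Delta^2+a\partial_1\Delta)e^{kx_1}=\gamma\Delta^2+(4k\gamma+a)\partial_1\Delta+\text{terms of order at most }2 .
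\]
Thus $J\cL J^{-1}=\cL_0+\mathcal R$, where $\cL_0=\operatorname{diag}(\gamma\Delta^2,-\Gamma\Delta)$ is self-adjoint and $\mathcal R:V\to H$ is bounded.

Let $w=JS(t)X$, and put $\mathcal Q=\|w\|_V^2/\|w\|^2$ as long as $w\ne0$. The vector $g=\cL_0w-\mathcal Qw$ is orthogonal to $w$, and $w'=-g-\mathcal Qw-\mathcal Rw$. Hence
\[
\frac12\mathcal Q'=\frac{(g,w')}{\|w\|^2}=\frac{-\|g\|^2-(g,\mathcal Rw)}{\|w\|^2}\le\frac{\|\mathcal Rw\|^2}{4\|w\|^2}\le C\mathcal Q .
\]
So $\mathcal Q(t)\le C\mathcal Q(0)$ for $t\le1$. By Poincar\'e's inequality, $\mathcal Q$ is bounded below by a positive constant. It follows that
\[
\frac{\mathrm d}{\mathrm dt}\log\|w\|\ge-\mathcal Q-C\mathcal Q^{1/2}\ge-C\mathcal Q(0).
\]
In particular $w$ does not vanish on $[0,1]$, and integration gives \eqref{lower}.

\smallskip
\emph{Step 4. Conclusion.} If $\|X\|_V^2\ge\tau^{-2}\|X\|^2$, then \eqref{keyineq} is clear. Otherwise \eqref{lower} and \eqref{interp} give $\|X\|\le e^{C/\tau}\mathcal J^\theta\|X\|^{1-\theta}$. Thus $\|X\|\le e^{C/(\theta\tau)}\mathcal J$, which implies \eqref{keyineq}.
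\end{proof}

\subsection{Construction of the control}

We first fix the parameters. Given $\eta$, take $C_1$ from Proposition \ref{key} and set
\[
\varepsilon=\frac{\nu}{4C_1}<1,\qquad\lambda=\frac{\nu}{2\varepsilon^2}.
\]

\begin{lem}\label{windows}
There are $\eta\in(0,|\D|]$, $t_0\ge0$ and $\ell\in(0,1]$, with $t_0+2\ell\le T$, such that
\[
\big|G\cap\big(\D\times(r,r+\tau(r))\big)\big|\ge\eta\,\tau(r)\quad\text{for all }r\in I:=(t_0,t_0+\ell),\qquad\text{where }\tau(r):=\varepsilon(r-t_0).
\]
If $G=G_0\times(0,T)$ and $T\le1$, one can take $\eta=|G_0|$, $t_0=0$ and $\ell=T/2$.
\end{lem}

\begin{proof}
The last assertion is immediate. In general, let $\mathcal T$ be the set of times at which the section of $G$ has measure at least $2\eta$. Choose $\eta$ so that $|\mathcal T|>0$. This fixes $\varepsilon$. Let $t_0\in(0,T)$ be a density point of $\mathcal T$. For small $\ell$,
\[
|(t_0,t_0+s)\setminus\mathcal T|\le\varepsilon s/4\qquad\text{for }0<s\le2\ell .
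\]
Taking $s=2(r-t_0)$ shows that at least half of $(r,r+\tau(r))$ lies in $\mathcal T$.
\end{proof}

Define the nondecreasing weight
\[
\rho(t)=\exp\Big(-\frac{\lambda}{\min(t-t_0,\ell)}\Big)\le1,\qquad t_0<t\le T .
\]
Our choice of $\varepsilon$ and $\lambda$ gives
\begin{equation}\label{rho}
2\rho'/\rho=\nu\tau^{-2}\quad\text{and}\quad e^{C_1/\tau}=\rho^{-1/2}\qquad\text{on }I .
\end{equation}
Define deterministic operators $\Lambda(s,r):H\to L^2(\D)$ and $K(r):H\to H$ by
\[
\Lambda(s,r)=\begin{cases}\rho(r)^{-1/2}B(s)^*S(s-r)&\text{if }r\in I\text{ and }r<s<r+\tau(r),\\0&\text{otherwise,}\end{cases}
\]
\[
K(r)=\int_r^TS(s-r)^*B(s)\Lambda(s,r)\dd s .
\]
The integral is taken in the strong sense. The operator $K(r)$ is nonnegative and vanishes for $r\notin I$. For $r\in I$,
\begin{equation}\label{Kbound}
\|\Lambda(s,r)\|+\|K(r)\|\le C\rho(r)^{-1/2},\qquad \tau(r)^{-2}\|X\|^2\le\|X\|_V^2+(K(r)X,X).
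\end{equation}
The second inequality is Proposition \ref{key}, applied to the time translate of the set in Lemma \ref{windows}.

In this subsection, the next one and Section \ref{sec3}, $C$ depends only on $\D,\gamma,\Gamma,a,b,c,\sigma,L,\eta$, and on $\kappa$ in Section \ref{sec3}. We write $C_T$ for any constant of the form $e^{C(T+1/\ell)}$. For $G=G_0\times(0,T)$ and $T\le1$, such a constant is at most $e^{C/T}$.

\begin{prop}\label{source}
Let $\by_T\in L^2(\Omega,\F_T;H)$. Let $f$ vanish on $(0,t_0)$ and satisfy $f/\rho\in L^2_\F(t_0,T;V')$. To these data one can associate adapted processes $p,P,q,h$ with the following properties.
\begin{enumerate}
\item[(i)] The pair $(\by,\bY)=(p+q,P)$ is the solution of \eqref{abs}. Both $\by$ and $h$ vanish on $[0,t_0]$, and all four processes vanish if the data do.
\item[(ii)] Let a bar denote the difference between the objects associated with two sets of data. Then, for $t_0<t\le T$, almost surely,
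\begin{equation}\label{weighted}
\frac{\|\bar p(t)\|^2}{\rho(t)^2}+\E_t\int_t^T\frac{\|\bar p\|_V^2+\|\bar P\|^2}{\rho^2}\dd s\le C_T\,\E_t\Big[\|\bar\by_T\|^2+\int_t^T\frac{\|\bar f\|_{V'}^2}{\rho^2}\dd s\Big].
\end{equation}
Moreover, almost surely, for all $t\in(t_0,T]$,
\begin{equation}\label{hq}
\|\bar h(t)\|_{L^2(\D)}+\|\bar q(t)\|_V\le C\rho(t)^{1/2}\int_I\frac{\|\bar p(r)\|}{\rho(r)}\dd r .
\end{equation}
\end{enumerate}
In particular, \eqref{weighted} and \eqref{hq} also hold without bars.
\end{prop}

\begin{proof}
\emph{Step 1. The damped equation.} Consider
\begin{equation}\label{damped}
\mathrm dp=\big(\cL^*p+K(t)p+N(t,P)+f\big)\dd t+P\dd W,\qquad p(T)=\by_T .
\end{equation}
For each $t_1>t_0$, $K$ is bounded on $[t_1,T]$, so Proposition \ref{wp} gives a unique solution there. By uniqueness these solutions define $(p,P)$ on $(t_0,T]$.

Apply It\^o's formula to $e^{C_0t}\rho^{-2}\|\bar p\|^2$. We use \eqref{coer}, \eqref{rho} and $2|\langle\bar f,\bar p\rangle|\le\nu\|\bar p\|_V^2+\nu^{-1}\|\bar f\|_{V'}^2$. The drift is at least $e^{C_0t}\rho^{-2}$ times
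\[
2\nu\|\bar p\|_V^2+2(K\bar p,\bar p)-\nu\tau^{-2}\mathbf 1_I\|\bar p\|^2+(1-\vartheta)\|\bar P\|^2-\nu^{-1}\|\bar f\|_{V'}^2 .
\]
By \eqref{Kbound} and $K\ge0$, this expression is at least $\nu\|\bar p\|_V^2+\nu\|\bar P\|^2-\nu^{-1}\|\bar f\|_{V'}^2$. Integrate over $(t,T)$ and apply $\E_t$. Since $\rho(T)^{-2}=e^{2\lambda/\ell}$, we obtain \eqref{weighted}.

By \eqref{weighted} without bars and \eqref{Kbound}, the processes $p$, $P$ and $Kp$ are square integrable on $\Omega\times(t_0,T)$, with values in $V$, $H$ and $H$ respectively. Also $\E\|p(t)\|^2\to0$ as $t\downarrow t_0$. We may therefore let $t\downarrow t_0$ in the integrated form of \eqref{damped}. Extend $(p,P)$ by zero to $[0,t_0]$. Since $N(t,0)=0$, it solves \eqref{damped} on $[0,T]$. The continuity result recalled in the appendix gives $p\in L^2_\F(\Omega;C([0,T];H))$.

\smallskip
\emph{Step 2. The control.} Set
\begin{equation}\label{defh}
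h(s)=\int_0^s\Lambda(s,r)p(r)\dd r .
\end{equation}
Only values $p(r)$ with $r\le s$ occur, so $h$ is progressively measurable. For $r\in I$ with $r\le t$, \eqref{Kbound} and the monotonicity of $\rho$ give
\begin{equation}\label{kernel}
\|\Lambda(s,r)\bar p(r)\|_{L^2(\D)}\le C\rho(t)^{1/2}\,\|\bar p(r)\|/\rho(r).
\end{equation}
This proves the bound for $\bar h$ in \eqref{hq}. By \eqref{weighted}, $\int_I\|p\|/\rho\dd r\in L^2(\Omega)$. Hence $h\in L^2_\F(0,T;L^2(\D))$, and the double integrals below converge absolutely almost surely.

\smallskip
\emph{Step 3. The corrector is adapted.} For each sample point, let $q$ solve the deterministic problem
\begin{equation}\label{eqq}
q'=\cL^*q+Bh-Kp,\qquad q(T)=0 .
\end{equation}
The energy estimate gives $q\in L^2(\Omega;C([0,T];H)\cap L^2(0,T;V))$. By Duhamel's formula,
\[
q(t)=-\int_t^TS(s-t)^*B(s)h(s)\dd s+\int_t^TS(r-t)^*K(r)p(r)\dd r .
\]
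Insert \eqref{defh} in the first integral and split the inner integral at $r=t$. By Fubini's theorem and $S(s-t)^*=S(r-t)^*S(s-r)^*$, the part with $r>t$ is
\[
\int_t^TS(r-t)^*\int_r^TS(s-r)^*B(s)\Lambda(s,r)p(r)\dd s\dd r=\int_t^TS(r-t)^*K(r)p(r)\dd r .
\]
It cancels the second term in the formula for $q$. What remains is
\begin{equation}\label{formq}
q(t)=-\int_0^t\!\int_t^TS(s-t)^*B(s)\Lambda(s,r)p(r)\dd s\dd r .
\end{equation}
Thus $q(t)$ is $\F_t$-measurable, and $q(t)=0$ for $t\le t_0$. The integrand in \eqref{formq} vanishes unless $s-t\le\tau(r)\le1$. So \eqref{kernel} and the second bound in \eqref{sg} give the estimate for $\bar q$ in \eqref{hq}.

\smallskip
\emph{Step 4. Conclusion.} Add \eqref{damped} and \eqref{eqq}. The terms $Kp$ cancel, and $q$ contributes no stochastic integral. Hence the adapted pair $(p+q,P)$ solves \eqref{abs}, and $p+q=0$ on $[0,t_0]$.
\end{proof}

\subsection{Null controllability result}

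\begin{proof}[Proof of Theorem \ref{main}]
Apply Proposition \ref{source} with $f=0$. Then $\by(0)=0$, and \eqref{weighted} gives
\[
\|p(r)\|/\rho(r)\le C_T\big(\E_r\|\by_T\|^2\big)^{1/2},\qquad r\in I .
\]
Conditional expectation is a contraction of $L^{m/2}(\Omega)$ for $m\in[2,\infty]$. So the right-hand side has $L^m(\Omega)$ norm at most $C_T\|\by_T\|_{L^m(\Omega;H)}$. Minkowski's inequality and \eqref{hq} now give \eqref{cost}. The bound $e^{C/T}$ follows from the last assertion of Lemma \ref{windows}.
\end{proof}

\subsection{Optimality of the control cost}

We use a Gaussian wave packet on the second-order branch of the symbol and estimate it by a shift of contour. For scalar equations this technique appears, for instance, in \cite{Koe}.

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $X(t)=S(t)X_0$ with $X(T)\ne0$, and let $\by_T=X(T)/\|X(T)\|$. If $h$ is a null control, It\^o's formula for $(\by,X)$ gives
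\begin{equation}\label{dual}
\|X(T)\|=\E\iint_GhX_j\dd x\dd t\le\|h\|_{L^2(\Omega\times Q)}\|X_j\|_{L^2(G)} .
\end{equation}
It remains to choose $X$. Fix an interval $[x_0-2d,x_0+2d]\subset\D\setminus G_0$ with $d>0$.

The symbol of $\cL$ has diagonal entries $\pi_1=\gamma\xi^4-ia\xi^3-b\xi^2$ and $\pi_2=\Gamma\xi^2-ic\xi$. Both off-diagonal entries equal $-i\xi$. For complex $\xi$ of large modulus, it has the holomorphic eigenvalue
\[
\mu(\xi)=\frac{\pi_1+\pi_2}2-\frac{\pi_1-\pi_2}2\sqrt{1-\frac{4\xi^2}{(\pi_1-\pi_2)^2}}=\Gamma\xi^2+O(|\xi|),
\]
with the bounded holomorphic eigenvector $\mathsf e(\xi)=(i\xi/(\pi_1-\mu),1)$. Let $0<\beta\le d/(16\Gamma)$ and $A=\Gamma\beta^2$. For $T$ small in terms of $\beta$, define
\[
\Phi(x,t)=\re\int_1^3\exp\Big(i(x-x_0)\xi-t\mu(\xi)-\frac{8A}T(\zeta-2)^2\Big)\mathsf e(\xi)\dd\zeta,\qquad\xi=\frac{\beta\zeta}T .
\]
Then $\Phi_t+\cL\Phi=0$ pointwise on $\R\times[0,T]$. For $\zeta\in[1,3]+i[-\frac12,\frac12]$ and $0\le t\le T$, we have
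\[
\re\zeta^2>0,\qquad t\mu(\xi)=tA\zeta^2/T^2+O(\beta),
\]
where the implied constant is independent of $\beta$ and $T$.

Let $|x-x_0|\le T$ and $t=T$. For real $\zeta$, the imaginary part of the exponent is $O(\beta)$. Fix $\beta$ so small that its modulus is at most $1$. Since $\zeta^2+8(\zeta-2)^2\le4$ on $[\frac74,2]$, we get
\begin{equation}\label{in}
\Phi_2(x,T)\ge C^{-1}e^{-4A/T},\qquad|x-x_0|\le T .
\end{equation}

Now let $|x-x_0|\ge d$. Replace $[1,3]$ by the other three sides of the rectangle of height $\frac12$ on which $(x-x_0)\im\zeta\ge0$. On the vertical sides, $\re(\zeta-2)^2\ge\frac34$. On the horizontal side, the real part of the exponent is at most $(2A-d\beta/2)/T+C\le-6A/T+C$. Therefore
\begin{equation}\label{out}
|\partial_x^k\Phi(x,t)|\le CT^{-3}e^{-6A/T},\qquad k\le3,\quad|x-x_0|\ge d,\quad0\le t\le T .
\end{equation}

Take $\psi\in C_c^\infty(x_0-2d,x_0+2d)$ equal to $1$ on $[x_0-d,x_0+d]$, and set $X_0=\psi\Phi(\cdot,0)$. We have $(\partial_t+\cL)(\psi\Phi)=[\cL,\psi]\Phi$. By Duhamel's formula and \eqref{out},
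\[
\|X(t)-\psi\Phi(t)\|\le CT^{-2}e^{-6A/T},\qquad0\le t\le T .
\]
Since $\psi=0$ on $G_0$, this gives $\|X_j\|_{L^2(G)}\le CT^{-2}e^{-6A/T}$. Together with \eqref{in}, it also gives $\|X(T)\|\ge C^{-1}T^{1/2}e^{-4A/T}$ for small $T$. The theorem follows from \eqref{dual}.
\end{proof}

\section{Local null controllability of the nonlinear system}\label{sec3}

We prove Theorem \ref{nonlin} by a fixed point on the source term, following the scheme of \cite{LTT}. Because \eqref{weighted} is a conditional estimate, it yields bounds that are uniform over $\Omega$. This is why no truncation is needed.

\subsection{Step 1: weighted spaces}

Define
\begin{align*}
\|f\|_{\mathcal S}^2&=\sup_{t_0<t\le T}\Big\|\E_t\int_t^T\frac{\|f\|_{V'}^2}{\rho^2}\dd s\Big\|_{L^\infty(\Omega)},\\
\|\by\|_{\mathcal Y}^2&=\sup_{t_0<t\le T}\Big\|\frac{\|\by(t)\|^2}{\rho(t)}+\E_t\int_t^T\frac{\|\by\|_V^2}{\rho}\dd s\Big\|_{L^\infty(\Omega)} .
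\end{align*}
Let $\mathcal S$ be the space of progressively measurable $f$ that vanish on $(0,t_0)$ and have finite norm. This norm dominates that of $f/\rho$ in $L^2_\F(t_0,T;V')$. The conditional Fatou lemma then shows that $\mathcal S$ is complete.

Let $\by=p+q$ and $h$ be given by Proposition \ref{source}, with $\by_T\in L^\infty(\Omega;H)$ and $f\in\mathcal S$. We estimate $\bar p$ by \eqref{weighted}, using $\rho\le1$, and then $\bar q$ and $\bar h$ by \eqref{hq}. This gives
\begin{equation}\label{linY}
\|\bar\by\|_{\mathcal Y}+\|\bar h\|_{L^\infty(\Omega;L^\infty(0,T;L^2(\D)))}\le C_T\big(\|\bar\by_T\|_{L^\infty(\Omega;H)}+\|\bar f\|_{\mathcal S}\big).
\end{equation}

\subsection{Step 2: the fixed point}

Put $F(\by)=(\kappa y\partial_1y,0)$. For $\by,\by'\in V$ and $X=(u,v)\in V$,
\begin{equation}\label{Fdiff}
\langle F(\by)-F(\by'),X\rangle=-\frac\kappa2\int_\D(y+y')(y-y')\,\partial_1u\dd x .
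\end{equation}
Since $H^2(\D)\subset L^\infty(\D)$ for $n\le3$, we get $\|F(\by)-F(\by')\|_{V'}\le C\|\by+\by'\|\,\|\by-\by'\|_V$. Dividing each factor by $\rho^{1/2}$ gives, for some $C_2\ge1$,
\begin{equation}\label{FS}
\|F(\by)-F(\by')\|_{\mathcal S}\le C_2\big(\|\by\|_{\mathcal Y}+\|\by'\|_{\mathcal Y}\big)\|\by-\by'\|_{\mathcal Y}.
\end{equation}
With $C_T$ as in \eqref{linY}, set $\delta=(8C_2C_T^2)^{-1}$. Suppose that $R:=\|\by_T\|_{L^\infty(\Omega;H)}\le\delta$. If $\|f\|_{\mathcal S}\le R$, the associated state satisfies $\|\by\|_{\mathcal Y}\le2C_TR$, and so
\[
\|F(\by)\|_{\mathcal S}\le4C_2C_T^2R^2\le R .
\]
By \eqref{linY} and \eqref{FS}, the map $f\mapsto F(\by)$ has Lipschitz constant at most $4C_2C_T^2R\le\frac12$ on this ball. Its fixed point gives a control $h$ and a solution of the nonlinear system with $\by(0)=0$. The bound on $h$ follows from \eqref{linY}. For cylinders, the stated size of $\delta$ follows from $C_T\le e^{C/T}$.

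\subsection{Step 3: uniqueness}

Let $(\by',\bY')$ be any solution of the nonlinear system with the same $h$ and $\by_T$. Put $\bar\by=\by-\by'$ and $\bar\bY=\bY-\bY'$. Almost surely $F(\by')\in L^2(0,T;V')$, so It\^o's formula applies to $\|\bar\by\|^2$.

We have $y+y'=2y-\bar y$ and $\int_\D\bar y^2\partial_1\bar y\dd x=0$. Moreover $\|\by(t)\|$ is bounded by a deterministic constant. Hence \eqref{Fdiff} gives a deterministic $C'$ such that
\[
2|\langle F(\by)-F(\by'),\bar\by\rangle|=2\Big|\kappa\int_\D y\,\bar y\,\partial_1\bar y\dd x\Big|\le C\|\by\|\,\|\bar\by\|_V^{3/2}\|\bar\by\|^{1/2}\le\nu\|\bar\by\|_V^2+C'\|\bar\by\|^2 .
\]
By \eqref{coer}, the drift of $e^{(C_0+C')t}\|\bar\by\|^2$ is at least $\nu\|\bar\bY\|^2$. Since $\bar\by(T)=0$, integrating and taking expectations gives $\bar\by=0$ and $\bar\bY=0$. This completes the proof of Theorem \ref{nonlin}.\qed

\section{Further remarks and conclusions}\label{sec4}

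\begin{enumerate}
\item \emph{Observability of the stochastic adjoint system.} Let $\mathcal M(t):V\to H$ be a strongly progressively measurable family of linear operators. Assume that $\|\mathcal M(t)X\|\le\sigma\|X\|_V+L\|X\|$ with $\sigma^2<2$. Let $X$ be a variational solution of $\mathrm dX+\cL X\dd t=\mathcal M(t)X\dd W$. Apply Theorem \ref{main} with $N=-\mathcal M^*$ and $\by_T=X(T)$. It\^o's formula gives $\E\|X(T)\|^2=\E\iint_GhX_j\dd x\dd t$, and therefore
\[
\E\|X(T)\|^2\le TC_T^2\,\E\iint_G|X_j|^2\dd x\dd t .
\]
This extends \cite[Proposition 2.1]{HP}. The noise may now contain two derivatives of the first component and one of the second.

\item \emph{Control to trajectories.} Let $(\hat\by,\hat\bY)$ solve \eqref{sys} with $h=0$. The map $P\mapsto N(t,\hat\bY+P)-N(t,\hat\bY)$ satisfies (H) with the same constants. So every terminal datum can be steered to $\hat\by(0)$, even when $N$ is nonlinear.

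\item \emph{Limitations.} The construction requires the operator $\cL$ and the set $G$ to be deterministic. Step 1 of Proposition \ref{key} uses the constant coefficients and, for $n\ge2$, the analytic boundary. We do not know whether smallness in $L^2(\Omega;H)$ is enough in Theorem \ref{nonlin}. The method is specific to backward equations, and we make no claim about the forward system also studied in \cite{HP}.
\end{enumerate}

\appendix
\section{Well-posedness results}

We use It\^o's formula in the following form \cite{KR}. Let $\mathrm dp=g\dd t+P\dd W$ on $[t_1,T]$, with $p(t_1)\in H$. Assume that $p$, $g$ and $P$ are progressively measurable and almost surely square integrable in time, with values in $V$, $V'$ and $H$ respectively. Then $p$ has a version that is continuous in $H$, and
\[
\mathrm d\|p\|^2=\big(2\langle g,p\rangle+\|P\|^2\big)\dd t+2(p,P)\dd W .
\]
If these three norms and $\|p(t_1)\|$ belong to $L^2(\Omega)$, so does $\sup_t\|p(t)\|$. For $(p,P)$ in the class of Definition \ref{defsol}, the stochastic integral is a martingale by the Burkholder--Davis--Gundy inequality.

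\begin{prop}\label{wp}
Assume \textup{(H)}. Let $K(t)$, $t\in[t_1,T]$, be a deterministic, strongly measurable, uniformly bounded family of nonnegative operators on $H$. For $f\in L^2_\F(t_1,T;V')$ and $\by_T\in L^2(\Omega,\F_T;H)$, equation \eqref{damped} has a unique solution on $[t_1,T]$ in the class of Definition \ref{defsol}.
\end{prop}

\begin{proof}
The operator $\cL^*+K(t):V\to V'$ is uniformly bounded and satisfies \eqref{garding}. For $N=0$, the statement is the classical existence and uniqueness theorem for linear coercive backward equations in a Gelfand triple \cite{Ben,DM}.

In general, given $\tilde P\in L^2_\F(t_1,T;H)$, solve the linear equation with source $f+N(t,\tilde P)$ and call the solution $(p,P)$. For two inputs, apply It\^o's formula to $e^{C_0t}\|p-p'\|^2$. By \eqref{coer} and $K\ge0$,
\[
\E\int_{t_1}^Te^{C_0t}\|P-P'\|^2\dd t\le\vartheta\,\E\int_{t_1}^Te^{C_0t}\|\tilde P-\tilde P'\|^2\dd t .
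\]
Since $\vartheta<1$, the map $\tilde P\mapsto P$ has a unique fixed point.
\end{proof}

\end{document}
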